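# Global Convergence of the Three-point Step Size Gradient Method beyond Uniformly Continuous Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Zhao and Wang showed that their three-point step size gradient method drives the gradient to zero, provided the gradient is uniformly continuous and the function values stay bounded below. We remove uniform continuity in two ways, without assuming that the iterates are bounded.

First, for the unchanged method, the positive curvature may grow up to quadratically if the negative curvature decays at the reciprocal rate. This trade-off is sharp: for Hessians between $-C(1+\|x\|)^{-a}I$ and $C(1+\|x\|)^{b}I$, with $a,b\ge0$ and dimension at least two, convergence is guaranteed if and only if $b\le\min\{a,2\}$.

Second, if the line search also tests the size of the new gradient, no upper bound on the curvature is needed. The lower half of uniform continuity suffices, which covers every convex $C^1$ function and every sum of squares of quadratic polynomials.

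For convex functions with a minimizer and a Lipschitz gradient, we also obtain the rate $\|\nabla f(x_k)\|=o(1/k)$ at the last iterate.

**Key words:** Unconstrained optimization, BB method, Three-point step size, Relaxed generalized Armijo rule, Global convergence, Unbounded curvature

## 1. Introduction

We study the problem
$$\min_{x\in R^n} f(x), \tag{1.1}$$
with $f\in C^1$, and gradient iterations
$$x_{k+1}=x_k-t_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.2}$$

Barzilai and Borwein [2] computed the step size from the last two iterates, and Raydan [3] globalized their method by a safeguard and a line search. Sun, Zhao and Wang [1] used the last three iterates, together with a relaxed form of the generalized Armijo rule (for that rule see Calamai and Moré [4]). Their method is called TBB. Its main convergence theorem [1, Theorem 1] states that, unless $f(x_k)\to-\infty$, one always has $\liminf\|g_k\|=0$, and one has $\lim\|g_k\|=0$ if $\nabla f$ is uniformly continuous on $R^n$.

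Several weaker hypotheses have been studied for gradient methods. Zhang, He, Sra and Jadbabaie [5] and Li et al. [6] bound the Hessian by a function of the gradient norm. Ahmadova and Huseynov [7] use a one-sided Hölder bound from above. Like uniform continuity, these hypotheses bound the curvature from above, uniformly over the points where the gradient has a given size. An Armijo step from such a point then lowers $f$ by a fixed amount, which can happen only finitely often.

Other results avoid a uniform bound but answer a different question. Kanzow and Mehlitz [8] prove stationarity of accumulation points, and Josz [9] treats definable functions with bounded gradient trajectories. For weakly convex functions, Davis and Drusvyatskiy [10] estimate the gradient of the Moreau envelope at a selected iterate. Patel and Berahas [11] show that, without a global Lipschitz constant, diminishing step sizes can produce unbounded iterates whose gradients do not tend to zero.

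In this paper we prove $\lim\|g_k\|=0$ in situations where both the iterates and the curvature are unbounded, so that a large gradient may yield an arbitrarily small decrease. To our knowledge, the following results are new.

* Theorem 1 extends [1, Theorem 1], for the same algorithm, to a weighted hypothesis. For $C^2$ functions with
$$-C(1+\|x\|)^{-a}I\preceq\nabla^2f(x)\preceq C(1+\|x\|)^{b}I,\qquad a,b\ge 0, \tag{1.3}$$
it applies when $b\le\min\{a,2\}$. A uniform upper bound on the curvature is the case $b=0$.
* Theorem 2 also contains the convergence statement of [1]. It shows that, with one more test in the line search, a bound on the curvature from below is enough.
* Theorem 3 gives rates for the last gradient when $f$ is convex.
* Theorem 4 shows that the unchanged method can fail whenever $b>\min\{a,2\}$.

The proof of Theorem 1 compares the decrease in one step with the average decrease over a long preceding window. This replaces the convexity of $k\mapsto f(x_k)$, which can fail even for convex $f$ and constant steps [12]. Using an earlier iterate as a comparison point is a device from last-iterate analysis, as in Shamir and Zhang [13]. Theorem 2 rests on a packing argument on the unit sphere.

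Section 2 recalls the step size formulas, and Section 3 gives the algorithm and its basic properties. Global convergence is proved in Section 4, and generalized convex functions are treated in Section 5. Section 6 contains the rates and Section 7 the counterexamples.

## 2. Step size formulas for the three-point gradient algorithm

For $i=1,2$ put $s_{k-i}=x_k-x_{k-i}$ and $y_{k-i}=g_k-g_{k-i}$, with $x_{-1}=x_0$. After simplification, the six step sizes considered in [1] are
$$\frac{\sum_{i\in J}\|s_{k-i}\|^2}{\sum_{i\in J}s_{k-i}^Ty_{k-i}}\qquad\text{and}\qquad\frac{\sum_{i\in J}s_{k-i}^Ty_{k-i}}{\sum_{i\in J}\|y_{k-i}\|^2}. \tag{2.1}$$
The choice $J=\{1\}$ gives BB1 and BB2, $J=\{1,2\}$ gives TBB1 and TBB2, and $J=\{2\}$ gives TBB1′ and TBB2′.

Let $\beta_k$ be the BB2 value, and fix $0<\alpha_{\min}<\alpha_{\max}$ and $0<\sigma_1<1<\sigma_2<2$. The trial step $\bar\alpha_k$ is the chosen value in (2.1), truncated to the interval
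$$[\max\{\alpha_{\min},\sigma_1|\beta_k|\},\ \min\{\alpha_{\max},\sigma_2|\beta_k|\}].$$

**Remark 2.1.** This interval can be empty, and a denominator can vanish. In those cases we take any value in $[\alpha_{\min},\alpha_{\max}]$ determined by the iterates and gradients computed so far. Thus
$$\alpha_{\min}\le\bar\alpha_k\le\alpha_{\max}, \tag{2.2}$$
as the analysis in [1] also requires. Our convergence proofs use no other property of $\bar\alpha_k$.

## 3. Algorithm and Properties

Write $f_k=f(x_k)$. The TBB algorithm is as follows.

**Step 1** Choose $x_0\in R^n$, $0<\mu_1\le\mu_2<1$, $\gamma_1,\gamma_2>0$ and $\bar\alpha_0\in[\alpha_{\min},\alpha_{\max}]$. Set $k=0$.

**Step 2** Stop if $g_k=0$.

**Step 3** Put $d_k=-\bar\alpha_kg_k$ and choose $L_k\in[0,1]$.

**Step 4** Put $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k\in(0,1]$ satisfies
$$f(x_k+\lambda_kd_k)\le f_k+\mu_1\lambda_k(1-L_k/2)g_k^Td_k \tag{3.1a}$$
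and
$$\lambda_k\ge\gamma_1\quad\text{or}\quad\lambda_k\ge\gamma_2\lambda_k^*>0, \tag{3.1b}$$
for some $\lambda_k^*$ with
$$f(x_k+\lambda_k^*d_k)>f_k+\mu_2\lambda_k^*(1-L_k/2)g_k^Td_k. \tag{3.1c}$$

**Step 5** Increase $k$ by one, compute $\bar\alpha_k$ as in Section 2, and return to Step 2.

**Remark 3.1.** Since $\|d_k\|^2/\bar\alpha_k=-g_k^Td_k$, rule (3.1) is rule (3.2) of [1]. Its usual implementation is *backtracking*: for a fixed $\omega\in(0,1)$, take the first of $1,\omega,\omega^2,\dots$ that satisfies (3.1a). This corresponds to $\gamma_1=1$ and $\gamma_2=\omega$.

We assume throughout that the sequence is infinite, so $g_k\neq0$ for all $k$. Put
$$t_k=\lambda_k\bar\alpha_k,\qquad T_k=\sum_{i<k}t_i,\qquad \sigma=\mu_1/2,\qquad c=\alpha_{\max}/\sigma,$$
$$\Omega=\{x:f(x)\le f_0\},\qquad E(x,y)=f(y)-f(x)-\nabla f(x)^T(y-x).$$
The next two lemmas are standard.

**Lemma 1** For all $k$ and all $i\le j$,
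$$f_k-f_{k+1}\ge\sigma t_k\|g_k\|^2=\sigma\|g_k\|\,\|x_{k+1}-x_k\|, \tag{3.2}$$
$$\|x_{k+1}-x_k\|^2\le c(f_k-f_{k+1}), \tag{3.3}$$
$$\|x_j-x_i\|^2\le (T_j-T_i)(f_i-f_j)/\sigma. \tag{3.4}$$

**Proof.** Inequality (3.2) follows from (3.1a) and $L_k\le1$. It gives (3.3) because $t_k\le\alpha_{\max}$. It gives (3.4) by the Cauchy–Schwarz inequality applied to $\sum_{k=i}^{j-1}t_k\|g_k\|$. ∎

**Lemma 2** For each $k$, either $t_k\ge\gamma_1\alpha_{\min}$, or there is a point $z_k$ with $0<\gamma_2\|z_k-x_k\|\le\|x_{k+1}-x_k\|$ and
$$E(x_k,z_k)>(1-\mu_2)\|g_k\|\,\|z_k-x_k\|. \tag{3.5}$$
In particular, if $\nabla f$ is $L$-Lipschitz, then
$$t_k\ge t_-:=\min\{\gamma_1\alpha_{\min},\,2\gamma_2(1-\mu_2)/L\}.$$

**Proof.** If $\lambda_k<\gamma_1$, take $z_k=x_k+\lambda_k^*d_k$. By (3.1c), $f(z_k)>f_k-\mu_2\|g_k\|\|z_k-x_k\|$, which is (3.5). The last assertion follows from $E(x,y)\le L\|y-x\|^2/2$. ∎

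## 4. Global convergence of the algorithm

**Assumption 4.1** There is a function $W:R^n\to[1,\infty)$ with $|W(x)-W(y)|\le\|x-y\|$ that has the following property. For every $\varepsilon>0$ there is $K\ge1$ such that, for all $x\in\Omega$ and $y\in R^n$:

(a) $E(x,y)\le\varepsilon\|y-x\|$ whenever $\|y-x\|\le \dfrac1{KW(x)^2}$;

(b) $E(x,y)\ge-\dfrac{\varepsilon+K\|y-x\|^2}{W(x)^2}$ whenever $\|y-x\|\le \dfrac{W(x)}K$.

**Remark 4.1.** A uniformly continuous gradient satisfies Assumption 4.1 with $W\equiv1$. Indeed, for large $K$ we have $|E(x,y)|\le\varepsilon\|y-x\|\le\varepsilon$ when $\|y-x\|\le1/K$. For convex $f$, condition (b) holds for every $W$, and one may take $W(x)=1+\|x\|$.

The following lemma is the key estimate. It involves no upper bound on the curvature.

**Lemma 3** Let $m\le N$ and $\tau=t_m+\dots+t_N$. Suppose that $\delta,\kappa\ge0$, $\kappa\tau\le\sigma/8$, and
$$E(x_k,x_i)\ge-\delta-\kappa\|x_i-x_k\|^2\qquad(m\le i,k\le N+1). \tag{4.1}$$
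Then
$$f_N-f_{N+1}\le\max\Big\{4\delta,\ \frac{44c\,(f_m-f_{N+1})}{\tau}\Big\}. \tag{4.2}$$

**Proof.** Put $\varphi_k=f_k-f_{N+1}$ and $\tau_j=t_j+\dots+t_N$, with $\tau_{N+1}=0$. Since $\varphi_N\le\varphi_m$, we may assume that $\tau>2c$ and $\varphi_N>4\delta$.

Fix $j\in[m,N]$ and put $\delta_j=\delta+\kappa\tau_j\varphi_j/\sigma$. For $j\le k\le N$ and $j\le i\le N+1$, (4.1) and (3.4) give $g_k^T(x_i-x_k)\le\varphi_i-\varphi_k+\delta_j$. Together with (3.3), this yields
$$\|x_{k+1}-x_i\|^2-\|x_k-x_i\|^2\le2t_k(\varphi_i-\varphi_k+\delta_j)+c(\varphi_k-\varphi_{k+1}).$$
Sum over $k=j,\dots,N$, first with $i=j$ and then with $i=N+1$:
$$\|x_{N+1}-x_j\|^2\le2\tau_j\varphi_j-2\sum_{k=j}^Nt_k\varphi_k+2\tau_j\delta_j+c\varphi_j,$$
$$-\|x_{N+1}-x_j\|^2\le-2\sum_{k=j}^Nt_k\varphi_k+2\tau_j\delta_j+c\varphi_j.$$
When these are added, the distances cancel:
$$2\sum_{k=j}^Nt_k\varphi_k\le\tau_j\varphi_j+2\delta\tau_j+\Big(c+\frac{2\kappa\tau_j^2}{\sigma}\Big)\varphi_j.$$

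For $m\le k\le N$ let $\psi_k=\varphi_k-2\delta$, so that $\psi_k\ge\varphi_k/2>0$. Let $\nu=4\kappa/\sigma$ and $p(s)=s+2c+\nu s^2$. Subtracting $4\delta\tau_j$ from both sides gives
$$2\sum_{k=j}^Nt_k\psi_k\le p(\tau_j)\psi_j. \tag{4.3}$$

Define the step function $\psi(s)=\psi_j$ for $s\in(\tau_{j+1},\tau_j]$, and put $S(s)=\int_0^s\psi$. Since $\nu\tau\le1/2$, we have $p'\le2$ on $[0,\tau]$. Hence, for $s\in(\tau_{j+1},\tau_j]$, (4.3) implies
$$2S(s)=2S(\tau_j)-2(\tau_j-s)\psi_j\le\big(p(\tau_j)-2(\tau_j-s)\big)\psi_j\le p(s)\psi(s).$$
Therefore, except at finitely many points,
$$(\log S)'(s)\ge\frac2{p(s)}\ge\frac2{s+2c}-2\nu.$$
Integrate from $2c$ to $\tau$, and use $S(2c)\ge2c\psi_N\ge c\varphi_N$. This gives
$$\tau\varphi_m\ge S(\tau)\ge S(2c)\Big(\frac{\tau+2c}{4c}\Big)^2e^{-2\nu\tau}\ge\frac{\varphi_N\tau^2}{16ec}.$$
As $16e<44$, (4.2) follows. ∎

**Theorem 1** Let $f\in C^1$ and let $\{x_k\}$ be generated by TBB. Then either $f(x_k)\to-\infty$, or all of the following hold:

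(i) $\liminf_{k\to\infty}\|g_k\|=0$;

(ii) under Assumption 4.1(a), the set $\{k:\|g_k\|\ge\varepsilon\}$ has density zero for every $\varepsilon>0$;

(iii) under Assumption 4.1(a) and (b), $\lim_{k\to\infty}\|g_k\|=0$.

**Proof.** By (3.2), $f_k$ is decreasing. Assume that its limit $f_\infty$ is finite. Write $W_k=W(x_k)$.

(i) This part is from [1]; we recall the argument for use in Section 5. Suppose $\|g_k\|\ge\varepsilon>0$ for all $k$. By (3.2), $\sum\|x_{k+1}-x_k\|<\infty$. So $x_k$ tends to a point $\bar x$, and $t_k\to0$. For large $k$, Lemma 2 provides points $z_k\to\bar x$ satisfying (3.5). But $E(x_k,z_k)=o(\|z_k-x_k\|)$ by continuity of $\nabla f$ at $\bar x$, a contradiction.

(ii) Fix $\varepsilon>0$, and let $K$ correspond to $(1-\mu_2)\varepsilon$ in (a). Suppose $\|g_k\|\ge\varepsilon$. If (3.5) holds, then (a) forces $\|z_k-x_k\|>1/(KW_k^2)$. In both cases of Lemma 2, (3.2) therefore gives
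$$W_k^2(f_k-f_{k+1})\ge\sigma\varepsilon\min\{\gamma_1\alpha_{\min}\varepsilon,\ \gamma_2/K\}. \tag{4.4}$$
By (3.4), $W_k\le W_0+\|x_k-x_0\|=O(\sqrt{k+1})$. Hence the sum of $1/(k+1)$ over the indices with $\|g_k\|\ge\varepsilon$ is finite. By Kronecker's lemma, these indices have density zero.

(iii) In view of (4.4), it suffices to prove that
$$W_N^2(f_N-f_{N+1})\to0. \tag{4.5}$$
Suppose instead that, for some $\varepsilon>0$,
$$W_N^2(f_N-f_{N+1})>16\varepsilon \tag{4.6}$$
for all $N$ in an infinite set. All limits below are taken along this set.

Since $f_N-f_{N+1}\to0$, we have $W_N\to\infty$. For fixed $i$ and $N\geq i$, (3.4) gives
$$W_N\le W_i+\sqrt{T_N(f_i-f_\infty)/\sigma}.$$
Thus $T_N\to\infty$ and $\limsup W_N^2/T_N\le(f_i-f_\infty)/\sigma$. As $i$ is arbitrary,
$$W_N^2=o(T_N). \tag{4.7}$$

Let $K$ correspond to $\varepsilon$ in (b), and put $\theta=\sigma/(32K)$. Let $m=m(N)$ be the least index with
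$$\tau:=T_{N+1}-T_m\le\theta W_N^2.$$
By (4.7), $T_m\to\infty$, so $m\to\infty$. Since $t_k\le\alpha_{\max}$ for all $k$, we have $m\le N$ and $\tau\ge\theta W_N^2/2$ for large $N$.

By (3.4), the diameter of $\{x_m,\dots,x_{N+1}\}$ is at most
$$W_N\sqrt{\theta(f_m-f_\infty)/\sigma}=o(W_N).$$
Consequently, for large $N$ and $m\le i,k\le N+1$, we have $W_k\ge W_N/2$ and $\|x_i-x_k\|\le W_k/K$. Condition (b) now gives (4.1) with
$$\delta=4\varepsilon/W_N^2,\qquad\kappa=4K/W_N^2,\qquad\kappa\tau\le4K\theta=\sigma/8.$$
By Lemma 3,
$$W_N^2(f_N-f_{N+1})\le\max\{16\varepsilon,\ 88c(f_m-f_\infty)/\theta\}.$$
The second entry tends to zero, which contradicts (4.6). ∎

By Remark 4.1, Theorem 1 contains [1, Theorem 1].

**Corollary 1** Let $f\in C^2$ satisfy (1.3) with $b\le\min\{a,2\}$. Then either $f(x_k)\to-\infty$ or $\|g_k\|\to0$.

**Proof.** The function $W(x)=(1+\|x\|)^{b/2}$ is 1-Lipschitz and at most $1+\|x\|$. On the ball $\|y-x\|\le W(x)/2$, the quantities $1+\|y\|$ and $1+\|x\|$ differ by a factor of at most 2. Taylor's formula on this ball gives
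$$-2C\|y-x\|^2/W(x)^2\le E(x,y)\le2CW(x)^2\|y-x\|^2.$$
So Assumption 4.1 holds with $K=\max\{2,2C,2C/\varepsilon\}$. ∎

**Remark 4.2.** Let $h>0$ be smooth and convex, with bounded $h'$ and $h''$, and with $h(u)=u^{-2}$ for $u\ge1$. Then $f(u,v)=\sqrt{v^2+h(u)^2}$ is convex and satisfies (1.3) with $a=b=2$. Along the positive $u$-axis, $\nabla f\to0$ while $\partial_v^2f=u^2\to\infty$. Thus the gradient is not uniformly continuous, and the Hessian is not bounded by any nondecreasing function of the gradient norm.

The upper estimate in the proof of Corollary 1 also shows that Theorem 1(ii) applies to every polynomial of degree at most four.

## 5. Convergence Properties for Generalized Convex Functions

Uniform continuity of $\nabla f$ gives $|E(x,y)|\le\delta\|y-x\|$ for nearby points. The classical proof uses the upper half of this inequality. We now keep only the lower half, which is a uniform version of approximate convexity in the sense of [14].

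**Assumption 5.1** For every $\delta>0$ there is $r>0$ such that $E(x,y)\ge-\delta\|y-x\|$ for all $x,y\in\Omega$ with $\|y-x\|\le r$.

Fix $M>1$ and numbers $\eta_k\ge0$ that tend to zero, as slowly as desired. We denote by **TBB-G** the algorithm in which Step 4 also requires
$$\|\nabla f(x_k+\lambda_kd_k)\|\le M\|g_k\|+\eta_k, \tag{5.1}$$
and in which $\lambda_k^*$ may either satisfy (3.1c) or violate (5.1). Backtracking still terminates, because all small steps satisfy both (3.1a) and (5.1). Lemma 1 is unchanged.

Put
$$A=14/\sigma^2,\qquad P=\lfloor(1+4/\sigma)^n\rfloor+1.$$
The next lemma limits the number of scales through which the gradient can climb. It holds for both algorithms.

**Lemma 4** There do not exist indices $k_1\le\dots\le k_P<N$ and a number $\delta\ge0$ such that, with $\rho_i=\|g_{k_i}\|$:

(a) $\delta\le\rho_1$, and $\rho_{i+1}\ge A\rho_i$ for $i<P$;

(b) $\|g_k\|\ge\rho_i$ for $k_i\le k<N$;

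(c) $E(x_k,x_l)\ge-\delta\|x_l-x_k\|$ for $k_1\le k,l\le N$.

**Proof.** Suppose they exist. Put $\varphi_i=f_{k_i}-f_N>0$, and write $x_{k_i}-x_N=r_ie_i$ with $r_i>0$ and $\|e_i\|=1$. By (3.2) and (b), and then by (c) for the pair $(k_i,N)$,
$$\sigma\rho_ir_i\le\varphi_i\le(g_{k_i}^Te_i+\delta)r_i\le2\rho_ir_i. \tag{5.2}$$

Let $i<j$. Since $\varphi_j\le\varphi_i$, (5.2) gives $\rho_jr_j\le2\rho_ir_i/\sigma$. In particular $r_j\le r_i$. Condition (c) for the pair $(k_j,k_i)$ yields
$$g_{k_j}^T(r_ie_i-r_je_j)\le\varphi_i-\varphi_j+\delta(r_i+r_j)\le4\rho_ir_i.$$
Hence
$$g_{k_j}^Te_i\le4\rho_i+\rho_jr_j/r_i\le6\rho_i/\sigma.$$
On the other hand, (5.2) gives $g_{k_j}^Te_j\ge\sigma\rho_j-\delta\ge\sigma\rho_j-\rho_i/\sigma$. Subtracting and dividing by $\rho_j$, we obtain
$$\|e_j-e_i\|\ge\sigma-\frac7{\sigma A}=\frac\sigma2.$$

The $P$ open balls of radius $\sigma/4$ about the points $e_i$ are therefore disjoint, and they lie in a ball of radius $1+\sigma/4$. Comparing volumes gives $P\le(1+4/\sigma)^n$, a contradiction. ∎

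**Theorem 2** Let $f\in C^1$ satisfy Assumption 5.1.

(i) For TBB or TBB-G, if $\{f(x_k)\}$ is bounded below, then $\|g_k\|\to0$ if and only if the following condition holds:

> (J) For every $\varepsilon>0$ there is $\varepsilon'\in(0,\varepsilon]$ such that, for all large $k$, $\|g_k\|\le\varepsilon'$ implies $\|g_{k+1}\|\le\varepsilon$.

(ii) For TBB-G, either $f(x_k)\to-\infty$ or $\|g_k\|\to0$.

**Proof.** Assume that $f_k\downarrow f_\infty>-\infty$.

First, $\liminf\|g_k\|=0$ holds for TBB-G as well. The only new possibility in the proof of Theorem 1(i) is that $\|\nabla f(z_k)\|>M\|g_k\|$ infinitely often, where $z_k=x_k+\lambda_k^*d_k$. This is impossible, since both $\nabla f(z_k)$ and $g_k$ tend to $\nabla f(\bar x)\ne0$.

(i) Condition (J) is clearly necessary. Suppose that it holds and that $\limsup\|g_k\|>\varepsilon>0$. Put $\varepsilon_P=\varepsilon$. For $i=P,\dots,1$, let $\varepsilon_i'$ correspond to $\varepsilon_i$ in (J), and put $\varepsilon_{i-1}=\varepsilon_i'/A$. Let $\delta=\varepsilon_1'$, and let $r$ correspond to $\delta$ in Assumption 5.1.

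Since $\liminf\|g_k\|=0$, we can choose $m$ such that these $P$ implications hold for all $k\ge m$, and
$$\|g_m\|\le\varepsilon_1,\qquad f_m-f_\infty\le\sigma\delta r.$$
Choose $N>m$ with $\|g_N\|>\varepsilon$. Let $k_i$ be the last index in $[m,N]$ with $\|g_k\|\le\varepsilon_i$. Then $k_1\le\dots\le k_P<N$. As $\|g_{k_i+1}\|>\varepsilon_i$, condition (J) gives
$$\varepsilon_i'<\|g_{k_i}\|\le\varepsilon_i.$$
So conditions (a) and (b) of Lemma 4 hold. Moreover, by (3.2),
$$\sum_{k=k_1}^{N-1}\|x_{k+1}-x_k\|\le\frac{f_m-f_\infty}{\sigma\delta}\le r,$$
so (c) holds too. This contradicts Lemma 4.

(ii) Inequality (5.1) gives (J) with $\varepsilon'=\varepsilon/(2M)$. ∎

**Remark 5.1.** If $\nabla f$ is uniformly continuous, then Assumption 5.1 holds. If also $\{f_k\}$ is bounded below, (3.3) gives $g_{k+1}-g_k\to0$, so (J) holds for TBB without any test. Thus Theorem 2(i) contains [1, Theorem 1(ii)].

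**Corollary 2** For TBB-G, either $f(x_k)\to-\infty$ or $\|g_k\|\to0$ in each of the following cases:

(i) $f$ is the sum of a convex $C^1$ function and a function with uniformly continuous gradient;

(ii) $f=h\circ F$, where $F:R^n\to R^l$ has a uniformly continuous Jacobian, $h$ is convex and $C^1$, and $\nabla h$ is bounded on $\{h\le f_0\}$.

**Proof.** We check Assumption 5.1. In case (i), the convex summand contributes a nonnegative amount to $E$, and the other summand satisfies the assumption. In case (ii), convexity of $h$ gives the standard bound (compare [10])
$$E(x,y)\ge\nabla h(F(x))^T\big(F(y)-F(x)-F'(x)(y-x)\big).$$
The right side is $o(\|y-x\|)$, uniformly for $x\in\Omega$. ∎

Case (ii) includes every sum of squares of quadratic polynomials, such as the usual factorized objectives for matrix completion and matrix sensing. The level sets may be unbounded and the infimum need not be attained, as for $f(u,v)=u^2+(uv-1)^2$.

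## 6. Rate of convergence of the last gradient

For convex $f$ and the constant step $1/L$, the rate $O(1/k)$ for the gradient norm is classical [15]. The steps of TBB can be much longer than $2/L$, and then the gradient norm need not decrease. The usual bound $\|g_k\|^2\le2L(f_k-f^*)$, combined with $f_k-f^*=o(1/k)$, gives only $o(k^{-1/2})$ at the last iterate. Lemma 3 doubles this exponent.

**Theorem 3** Let $f\in C^1$ be convex.

(i) Suppose that $\nabla f$ is $L$-Lipschitz and that $x^*$ is a minimizer. Put $f^*=f(x^*)$ and $D=\|x_0-x^*\|^2+c(f_0-f^*)$. Then TBB satisfies
$$\|g_k\|^2\le\frac{88\,cD}{\sigma t_-^3(k+1)^2}\quad\text{for all }k,\qquad\text{and}\qquad\|g_k\|=o(1/k).$$

(ii) With no further assumption on $f$, TBB-G with $\eta_k\equiv0$ satisfies
$$\|g_N\|\le(MA)^{P-1}\min_{m\le N}\|g_m\|\quad\text{for all }N.$$

**Proof.** (i) Convexity and (3.3) give
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2t_k(f_k-f^*)+c(f_k-f_{k+1}).$$
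Hence $2t_-\sum_k(f_k-f^*)\le D$. Since the terms decrease, $f_m-f^*\le D/(2t_-(m+1))$ and $f_m-f^*=o(1/m)$. Lemma 3 with $\delta=\kappa=0$ gives, for $m\le k$,
$$\sigma t_-\|g_k\|^2\le f_k-f_{k+1}\le\frac{44c(f_m-f^*)}{t_-(k+1-m)}.$$
Take $m=\lfloor k/2\rfloor$. Both $m+1$ and $k+1-m$ are at least $(k+1)/2$, and the two claims follow.

(ii) Fix $m\le N$ and put $\varepsilon_i=(MA)^{i-1}\|g_m\|$. Suppose $\|g_N\|>\varepsilon_P$. Let $k_i$ be the last index in $[m,N]$ with $\|g_k\|\le\varepsilon_i$. By (5.1), $\varepsilon_i/M<\|g_{k_i}\|\le\varepsilon_i$. This contradicts Lemma 4 with $\delta=0$. ∎

The constant in (i) is independent of the dimension. The constant in (ii) is not.

## 7. Sharpness of the convergence conditions

**Theorem 4** Let $n\ge2$, $a,b\ge0$ and $b>\min\{a,2\}$. Fix the parameters of TBB, the numbers $L_k$ and any formula in (2.1), and use backtracking. Then there are a starting point and a function $f\in C^\infty(R^n)$, bounded below and satisfying (1.3) for some $C$, such that
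$$\limsup_{k\to\infty}\|g_k\|=\infty.$$
If $b>2$, then $f$ can be chosen convex.

**Proof.** The iterates will escape to infinity. At a sequence of times we put a steep convex wall under a newly accepted point, tilted so that it does not stop the escape.

*Choice of exponents.* We choose $q$ and $1<p_1<p_2$ as follows.

* Case I: $b>2$. Take $2<q<b$ and $p_2=q/2$.
* Case II: $b\le2$. Here $a<b$. Increasing $a$ makes (1.3) more restrictive, so we may assume $0<a<b$. Take $a<q<\min\{2a,b\}$ and $1<p_1<1+q-a$.

In each case, choose the remaining $p_i$ so close to the other that
$$\vartheta:=\frac{1+p_1}{1+p_2}>\frac qb. \tag{7.1}$$

Let $u,v$ be the first two coordinates, and let $x_0=(1,1,0,\dots,0)$. Let $h_1,h_2$ be positive smooth convex functions on $R$, with bounded first and second derivatives, such that $h_i'(s)=-s^{-p_i}$ for $s\ge1$. Put $F_0=h_1(u)+h_2(v)$.

Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. A *wall* is a function
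$$Q(x)=Gd\,\psi\Big(\frac{v-su-z}{d}\Big),\qquad G,d,s>0,\quad z\in R. \tag{7.2}$$
It is convex and nonnegative, has bounded Hessian, and satisfies $\partial_uQ\le0\le\partial_vQ$.

Call $F$ *admissible* if it is the sum of $F_0$, finitely many walls, and a smooth compactly supported function $H$. We require that $H$ be even in each of the last $n-2$ coordinates and that $|\partial_uH|\le u^{-p_1}/2$ for $u\ge1$.

*Step 1: the run on an admissible function.* The last $n-2$ coordinates of the iterates stay zero. The Hessian is bounded, so by Lemma 2 the $t_k$ lie between two positive constants.

Since $\partial_uF\le-u^{-p_1}/2$ for $u\geq1$, the run is infinite and $u_k^{1+p_1}$ grows at least linearly in $k$. The iterates therefore leave the support of $H$ for good. Afterwards $v_{k+1}\le v_k+\alpha_{\max}|h_2'(v_k)|$, so $\max\{v_k,1\}^{1+p_2}$ grows at most linearly.

As $p_1<p_2$, we get $v_k-su_k\to-\infty$ for every $s>0$. So the distance from $x_k$ to the support of $F-F_0$ tends to infinity. Eventually $g_k=\nabla F_0(x_k)$, both coordinates increase, and
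$$u_k\asymp k^{1/(1+p_1)},\qquad v_k\asymp k^{1/(1+p_2)}\asymp u_k^{\vartheta}. \tag{7.3}$$
Because $\nabla^2F_0\to0$ as $u,v\to\infty$, all late iterations accept $\lambda=1$. Thus, for large $k$, the point $x_k$ has a larger $v$-coordinate than every other point examined so far.

We now construct an admissible $F_j$ from $F=F_{j-1}$. Take a large $k$ and put $R=4u_k$. Asymptotic notation in Steps 2 and 3 refers to $k\to\infty$, with $F$ and $j$ fixed.

*Step 2: a step with slope at least $R^{-q/2}$.* We find an admissible $\tilde F=F+B$ and an index $i\ge k$ such that the run on $\tilde F$ has the same points $x_0,\dots,x_k$, and
$$-\partial_v\tilde F(x_i)\ge R^{-q/2}. \tag{7.4}$$
In addition, $v_i\asymp R^{\vartheta}$ will be the largest of $v_0,\dots,v_i$, and the gradient and Hessian of $\tilde F$ will be $o(1)$ along the full trial step from $x_i$.

In Case I, take $B=0$ and $i=k$. Then (7.4) holds because $v_k\le R$ and $p_2=q/2$.

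In Case II, let $\ell=R^{a-q/2}$. By (7.1), $0<a-q/2<q/2<\vartheta$, so $\ell\to\infty$ and $\ell=o(v_k)$. Fix a smooth nondecreasing function $\zeta$ that vanishes on $(-\infty,0]$, is constant on $[3,\infty)$, and has $\zeta'=1$ on $[1,2]$. Fix a smooth cutoff $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define
$$B(x)=-R^{a-q}\,\zeta\Big(\frac{v-v_k}{\ell}\Big)\,\chi\Big(\frac{\|x\|}{R}\Big).$$
Its support lies in $\{v_k\le\|x\|\le2R\}$, which is disjoint from the support of $H$ for large $k$. With a constant $C_0$ depending only on $\zeta$ and $\chi$,
$$|B|\le C_0R^{a-q},\qquad|\partial_uB|\le C_0R^{a-q-1},\qquad\|\nabla^2B\|\le C_0R^{-a}. \tag{7.5}$$
Since $R^{a-q-1}=o(R^{-p_1})$, the function $\tilde F$ is admissible. Both $B$ and $\nabla B$ vanish for $v\le v_k$, so the run is unchanged up to $x_k$.

On the rectangle $[u_k,2u_k]\times[v_k,2v_k]$, the old walls and $H$ vanish, and $\chi=1$. There the partial derivatives of $\tilde F$ in $u$ and $v$ are negative and $o(1)$, and the Hessian is $o(1)$. So, while $u\le3u_k/2$ and $v\le3v_k/2$, each iteration accepts $\lambda=1$ and increases both coordinates by $o(1)$.

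By (7.3), the ratio of the increase in $u$ to the increase in $v$ is at most
$$u_k^{-p_1}(2v_k)^{p_2}=O(u_k/v_k).$$
Hence $u$ grows by $o(u_k)$ while $v$ grows by $3\ell=o(v_k)$. Some iterate $x_i$ in this range therefore has $(v_i-v_k)/\ell\in[1,2]$. At this iterate (7.4) holds, because $R^{a-q}/\ell=R^{-q/2}$.

*Step 3: the wall.* Let $g=\nabla\tilde F(x_i)$. The trial point $x_{i+1}=x_i-\bar\alpha_ig$ lowers $\tilde F$ by $(1-o(1))\bar\alpha_i\|g\|^2$, whereas (3.1a) asks for at most $\mu_1\bar\alpha_i\|g\|^2$. By (7.4), the point is accepted with a margin of at least $c_0R^{-q}$, where $c_0=(1-\mu_1)\alpha_{\min}/2$. Also $v_{i+1}-v_i\ge\alpha_{\min}R^{-q/2}$.

Let $Q$ be the wall (7.2) with
$$G=j,\qquad d=c_0R^{-q}/j,\qquad s=d/u_{i+1},\qquad z=v_{i+1}-2d,$$
and put $F_j=\tilde F+Q$.

For large $k$ we have $z>v_i$, so $Q$ vanishes near $x_0,\dots,x_i$. Since $Q\ge0$, rejected trial points remain rejected. At $x_{i+1}$ the argument of $\psi$ equals 1, so
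$$Q(x_{i+1})\le c_0R^{-q},\qquad \partial_vQ(x_{i+1})=j.$$
Thus the run on $F_j$ has the same points $x_0,\dots,x_{i+1}$, and
$$\|\nabla F_j(x_{i+1})\|\ge j-1. \tag{7.6}$$

We have $\|\nabla^2Q\|=O(R^q)$, and $\|x\|\ge z/2\asymp R^{\vartheta}$ on the support of $Q$. By (7.1), for large $k$,
$$0\preceq\nabla^2Q(x)\preceq2^{-j}(1+\|x\|)^bI\qquad\text{for all }x. \tag{7.7}$$

*Step 4: the limit.* At stage $j$, take $k$ larger than the index $i+1$ of the preceding stage. Take it also so large that $R\ge2^j$ and the new terms vanish on $\{\|x\|\le j\}$. Then $F_j$ is eventually independent of $j$ on every bounded set, so $f=\lim F_j$ is smooth.

Each stage preserves the earlier iterates and their gradients. Hence (7.6) gives $\limsup\|g_k\|=\infty$ for the run on $f$.

In Case I, $f$ is positive and convex, and (7.7) gives (1.3). In Case II, the first bound in (7.5) is summable over the stages, so $f$ is bounded below. The functions $B$ have disjoint supports, and $1+\|x\|\le3R$ on the support of each. Thus (7.5) and (7.7) give (1.3). ∎

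**Remark 7.1.** These functions have Hessians bounded from below, so they satisfy Assumption 5.1. The test (5.1) therefore cannot be omitted from Theorem 2(ii), even for smooth convex functions.

## 8. Conclusion

The global convergence theorem for the three-point step size gradient method extends to functions whose curvature is unbounded where the gradient is small. For the unchanged method in dimension $n\ge2$, the exact range within the scale (1.3) is $b\le\min\{a,2\}$. With one test on the new gradient, a lower bound on the curvature suffices, and the conclusion can fail without the test. For convex functions with a minimizer and a Lipschitz gradient, the last gradient of the unchanged method is $o(1/k)$. The convergence proofs use only the safeguard (2.2), so they apply to every other trial step size that obeys it.

## References

[1] Q. Sun, X. Zhao, J. Wang, Three-point step size gradient method with relaxed generalized Armijo step size rule, arXiv:2206.06631, 2022.

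[2] J. Barzilai, J. M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988), 141–148.

[3] M. Raydan, The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem, SIAM J. Optim. 7 (1997), 26–33.

[4] P. H. Calamai, J. J. Moré, Projected gradient methods for linearly constrained problems, Math. Program. 39 (1987), 93–116.

[5] J. Zhang, T. He, S. Sra, A. Jadbabaie, Why gradient clipping accelerates training: a theoretical justification for adaptivity, ICLR, 2020.

[6] H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie, Convex and non-convex optimization under generalized smoothness, NeurIPS, 2023.

[7] A. Ahmadova, I. Huseynov, Learning from the descent direction: adaptive gradient descent under one-sided Hölder regularity, arXiv:2607.22906, 2026.

[8] C. Kanzow, P. Mehlitz, Convergence properties of monotone and nonmonotone proximal gradient methods revisited, J. Optim. Theory Appl. 195 (2022), 624–646.

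[9] C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, arXiv:2303.03534, 2023.

[10] D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim. 29 (2019), 207–239.

[11] V. Patel, A. S. Berahas, Gradient descent in the absence of global Lipschitz continuity of the gradients, SIAM J. Math. Data Sci. 6 (2024).

[12] G. Barzilai, O. Shamir, M. Zamani, Are convex optimization curves convex?, preprint, 2025.

[13] O. Shamir, T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, ICML, 2013.

[14] H. V. Ngai, D. T. Luc, M. Théra, Approximate convex functions, J. Nonlinear Convex Anal. 1 (2000), 155–176.

[15] Yu. Nesterov, How to make the gradients small, Optima 88 (2012), 10–11.
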